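# The Asymptotic Minimax Risk of Conditional Risk Minimization with M-Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the best hypothesis for the next step of a stochastic process can be learned from an *M-bound*, a known bound on the discrepancies between its conditional distributions. Existing guarantees depend on the bias $b$ of the pooled observations, their number $m$, and the number $k$ of groups from which they were chosen. We find the optimal guarantee for bounded losses and countable hypothesis classes of finite sequential fat-shattering dimension. First, we locate the next-step risk function in a relative entropy neighbourhood of the pooled sample, by a finite-sample bound that does not depend on the length $n$ of the process. Second, we show that a learner built on this neighbourhood attains the minimax expected excess risk of randomized learners, constant included. This holds in the worst case over M-bounds, as $m\to\infty$, $n/m\to\infty$ and $(\log k)/m\to c<\infty$. Third, for $m_n\to\infty$, $m_n=o(n)$ and a non-affine Bayes risk, we show that vanishing bias guarantees learnability if and only if $\log k_n=o(m_n)$.

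## 1 Introduction

When observations depend on each other, the distribution of the next one changes with what has been seen so far. A hypothesis that was good on average over the past can be poor now. *Conditional risk minimization* asks for a hypothesis whose expected loss on the next observation, given the history, is nearly minimal.

A general approach is due to [Zimin and Lampert, 2017]. The learner is given an *M-bound*, which certifies that certain past steps resembled the present one, and it minimizes the empirical risk over those steps. Three numbers govern the result: the certified bias $b$, the number $m$ of pooled observations, and the number $k$ of groups that might have been pooled. The last one matters because the group is named after its observations have been seen, so the process can point to a group that happens to be misleading. Apart from complexity terms, which vanish when $m$ is large compared with $\log n$, their main theorem bounds the excess risk by
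$$2b+2\sqrt{2c},\qquad c=\frac{\log k}{m}.$$

This leaves open what the best guarantee is and which algorithm attains it. We answer both questions for losses in $[0,1]$ and countable hypothesis classes of finite sequential fat-shattering dimension.

Our starting point is that a misleading group is a large deviation. With $e^{cm}$ groups to choose from, a process can make a distribution $P$ look like $Q$ when $\mathrm{KL}(Q\|P)<c$. Theorem 1 shows that it can do essentially nothing more, even under arbitrary dependence and for infinitely many hypotheses. This replaces the sup-norm ball of the earlier theorem by a confidence set whose shape adapts to the loss.

The learner that minimizes the worst excess risk over this set has a guarantee $\psi(b,c)$, the value of an explicit game. Theorem 2 shows that $\psi(b,c)$ is the limit of the minimax expected excess risk of randomized learners, in the worst case over M-bounds, as $m\to\infty$, $n/m\to\infty$ and $(\log k)/m\to c$. For the squared loss on binary data, $\psi$ is of order $b^2+c$. For other losses, empirical risk minimization on the pooled sample can miss it by an arbitrarily large factor.

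Finally, Theorem 3 removes the requirement $m_n/\log n\to\infty$ from the earlier learnability criterion. It suffices that $m_n\to\infty$ and $\log k_n=o(m_n)$. The second condition is also necessary when $m_n=o(n)$ and the Bayes risk is not affine.

## 2 Related work

The conditional risk was advocated by [Pestov, 2010] and [Shalizi and Kontorovich, 2013]. [Kuznetsov and Mohri, 2015, 2020] bound it for weighted estimators using the sequential complexities of [Rakhlin et al., 2015]. The closest work is [Zimin and Lampert, 2017], whose framework we adopt. Its successor [Zimin and Lampert, 2018] reduces the computational cost and keeps a guarantee of the same form. Neither gives a matching lower bound. [Mazzetto and Upfal, 2023] adapt to unknown drift of independent data, and [Brock and Nagler, 2026] obtain fast rates for weighted risk minimization under the marginal law of the next observation.

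Relative entropy neighbourhoods of the empirical distribution go back to empirical likelihood [Owen, 1988]. [Van Parys et al., 2021] showed that, for i.i.d. data, they give the least conservative decisions with a prescribed exponential confidence level. [Bennouna and Van Parys, 2022] add corrupted data, and [Sutter et al., 2024] treat parametric processes with a large deviation principle. For one bounded variable with constant conditional mean, related confidence intervals follow from betting [Orabona and Jun, 2024]. We take the shape of our confidence set from this literature. What is new is its validity for arbitrary processes and infinite classes, with the sharp radius, and its optimality for the excess conditional risk.

Several of our tools are classical. Conditioning on a rare event and paying its relative entropy is the method of [Csiszár, 1984]. Describing minimax risk by a modulus of continuity follows [Donoho and Liu, 1991], and the information cost of data-dependent selection was studied by [Russo and Zou, 2016]. Our Lemma 3 is a form of the sequential symmetrization of [Rakhlin et al., 2015]. Our Lemma 6 is a real-valued version of a known minimax argument; see [Hanneke et al., 2021].

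## 3 Learning with M-Bounds

### 3.1 Conditional risk minimization problem

We observe a process $\mathbf z_1,\mathbf z_2,\dots$ in a standard Borel space $\mathcal Z$. Each observation may come with side information in $\mathbb N$, which the loss ignores. Let $\mathcal F_t$ be generated by everything observed up to step $t$, and let $P_t$ be the law of $\mathbf z_{t+1}$ given $\mathcal F_t$.

We fix a countable class $\mathcal H$ and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. A distribution $P$ has the *risk function* $R_P(h)=\int\ell(h,z)\,dP(z)$, and the conditional risk is $R_t=R_{P_t}$. We write $\|\cdot\|$ for the supremum norm over $\mathcal H$. The *pairwise discrepancy* is $d_{t,n}=\|R_t-R_n\|$.

A *randomized* learner outputs a distribution $\mu$ on $\mathcal H$, and a *deterministic* learner outputs a single hypothesis. The excess risk of $\mu$ under a risk function $r$ is
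$$\mathcal E_r(\mu)=\sum_h\mu(h)\,r(h)-\inf_h r(h).$$

**Definition 1 (Learnability).** A class of processes is *learnable* if some learner outputs $\mathcal F_n$-measurable $\mu_n$ with $\mathcal E_{R_n}(\mu_n)\to0$ in probability for every process in the class.

To measure complexity, let $u(z)=2\ell(\cdot,z)-1$ and
$$\mathfrak R_m=\sup_{x}\frac1m\,\mathbb E\Big\|\sum_{t=1}^m\sigma_t\,u\big(x_t(\sigma_1,\dots,\sigma_{t-1})\big)\Big\|,\qquad \kappa_m=\mathfrak R_m+\frac1{\sqrt m}.$$
Here the $\sigma_t$ are independent uniform signs, and $x$ ranges over $\mathcal Z$-valued binary trees of depth $m$.

Let $\mathcal N_\infty(\beta,m)$ be the sequential $\ell_\infty$ covering number of the loss class. The maximal inequality for finitely many martingales gives
$$\mathfrak R_m\le2\beta+\sqrt{2\log(2\mathcal N_\infty(\beta,m))/m}.$$
If the sequential fat-shattering dimension is finite at every scale, then $\mathcal N_\infty(\beta,m)$ is polynomial in $m$ for each $\beta>0$ [Rakhlin et al., 2015]. We assume this throughout and use only its consequence $\kappa_m\to0$.

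### 3.2 Weighted empirical risk minimization

**Definition 2 (M-bound, [Zimin and Lampert, 2017]).** An *M-bound* consists of known functions of the observations: $M_{t,j}\in[0,1]$, measurable with respect to $\mathcal F_t$, and $J_n\in\mathbb N$ and $\Delta_n\ge0$, measurable with respect to $\mathcal F_n$. It is *valid* for a process if, almost surely,
$$d_{t-1,n}\le\Delta_n+M_{t-1,J_n}\qquad\text{for all }1\le t\le n.$$

The original definition has a deterministic $\Delta_n$, which we do not need.

**Example.** *For a Markov chain of order $q$ on an alphabet $S$, let $J_t$ number the last $q$ symbols, and set $M_{t,j}=\mathbb I[J_t\ne j]$ and $\Delta_n=0$, ignoring the first $q$ steps. There are $k=|S|^q$ groups. If the present context has occurred $m$ times, then $c=q\log|S|/m$, which is not small when the memory is long.*

The earlier algorithm takes a smoothing function $g_n$ with values in $[0,1]$ and normalized weights $w_t\propto g_n(M_{t-1,J_n})$. It minimizes $\hat R_n=\sum_tw_t\ell(\cdot,\mathbf z_t)$. Put
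$$\Lambda_n=\sum_tw_tM_{t-1,J_n},\qquad E_{k,m}=\Big\{J_n\le k,\ \sum_tg_n(M_{t-1,J_n})\ge m\Big\}.$$
Theorem 2 of [Zimin and Lampert, 2017] states that, for $\alpha\in[0,1]$ and $0\le\beta<\alpha/4$,
$$\mathbb P\big[\|\hat R_n-R_n\|\ge\Delta_n+\Lambda_n+\alpha\big]\le\frac{2k\,\mathcal N_\infty(\beta,n)}{(\alpha-4\beta)^2}\,e^{-m(\alpha-4\beta)^2/2}+\mathbb P[E_{k,m}^c].\tag{1}$$
The excess risk of the minimizer is at most $2\|\hat R_n-R_n\|$.

## 4 Our contribution

We first remove the smoothing function.

**Definition 3 (Pooled sample).** For $1\le m\le n$, sort the steps $t\le n$ by $\lceil mM_{t-1,J_n}\rceil$, breaking ties in favour of earlier steps. The first $m$ form the *pooled sample*, with empirical distribution $\hat P_{n,m}$. The *bias* $b_{n,m}$ is $\Delta_n$ plus the average of the $m$ smallest values among $M_{0,J_n},\dots,M_{n-1,J_n}$.

On $E_{k,m}$ every weight $w_t$ is at most $1/m$. Hence, for every smoothing function,
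$$b_{n,m}\le\Delta_n+\Lambda_n\qquad\text{on }E_{k,m}.\tag{2}$$

### 4.1 Upper bound

The following set describes the risk functions that remain possible when the pooled sample looks like $Q$.

**Definition 4 (Plausible risks).** For a distribution $Q$ and $b,c\ge0$, let
$$\mathcal B(Q;b,c)=\big\{R_{P'}:\ \text{some }P\text{ satisfies }\mathrm{KL}(Q\|P)\le c\text{ and }\|R_P-R_{P'}\|\le b\big\},$$
where $P$ and $P'$ range over distributions on $\mathcal Z$.

For a confidence level $\delta\in(0,1)$, set
$$c(j,m)=\frac1m\log\frac{2j(1+\log j)^2m^2(m+1)^2}{\delta},\qquad \varepsilon(j,m)=3\big(\kappa_m\,c(j,m)\big)^{1/3}+17\kappa_m .$$

**Theorem 1.** *Suppose the M-bound is valid. For every integer $m_0\ge1$, with probability at least $1-\delta/m_0$, simultaneously for all $n\ge m\ge m_0$,*
$$R_n\in\mathcal B_{n,m}:=\mathcal B\big(\hat P_{n,m};\ b_{n,m}+\varepsilon(J_n,m),\ c(J_n,m)\big).$$

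By Pinsker's inequality, the pooled average is then within $b_{n,m}+\varepsilon+\sqrt{c/2}$ of $R_n$. Together with (2), this gives the guarantee of (1) up to numerical factors in the stochastic terms. It holds at all times at once, and its complexity term is evaluated at $m$ instead of $n$. The main gain, however, comes from using the whole set.

**Definition 5 (Modulus).** Let
$$\psi(b,c)=\sup_Q\ \inf_\mu\ \sup_{r\in\mathcal B(Q;b,c)}\mathcal E_r(\mu).$$
Let $\psi^\circ(b,c)$ be the same quantity with $\mu$ restricted to single hypotheses.

The modulus depends only on the loss class and involves no stochastic process.

**Lemma 1.** *For $b,b',c,c'\ge0$, every element of $\mathcal B(Q;b+b',c+c')$ is within $b'+\sqrt{c'/2}$ of an element of $\mathcal B(Q;b,c)$. Consequently $\psi$ and $\psi^\circ$ are nondecreasing and continuous, and*
$$\psi(b,c)\le\psi^\circ(b,c)\le2b+\sqrt{2c}.$$

Our learner computes
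$$\mathrm{val}_{n,m}=\inf_\mu\sup_{r\in\mathcal B_{n,m}}\mathcal E_r(\mu)\qquad(m\le n)$$
and picks $\hat m$ to minimize $\mathrm{val}_{n,m}+1/m$. It outputs a $\mu_n$ whose worst excess risk over $\mathcal B_{n,\hat m}$ is at most $\mathrm{val}_{n,\hat m}+1/\hat m$. The deterministic version restricts $\mu$ to single hypotheses. Neither version needs to know $k$ or $m$. Theorem 1 immediately gives the following.

**Corollary 1.** *If the M-bound is valid, then with probability at least $1-\delta$, for all $n$,*
$$\mathcal E_{R_n}(\mu_n)\le\min_{m\le n}\Big\{\psi\big(b_{n,m}+\varepsilon(J_n,m),\,c(J_n,m)\big)+\frac1m\Big\}.$$
*In particular, for all $k$, all $m\le n$ and every smoothing function,*
$$\mathbb P\Big[\mathcal E_{R_n}(\mu_n)>\psi\big(\Delta_n+\Lambda_n+\varepsilon(k,m),\,c(k,m)\big)+\frac1m\Big]\le\delta+\mathbb P[E^c_{k,m}].$$
*The deterministic version satisfies the same bounds with $\psi^\circ$ in place of $\psi$.*

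### 4.2 Lower bound

Call a process *admissible* for an M-bound and parameters $(n,k,m,b)$ if the bound is valid and, almost surely, $J_n\le k$ and $b_{n,m}\le b$. The minimax risk is
$$V(n,k,m,b)=\sup_{\text{M-bounds}}\ \inf_{\text{randomized learners}}\ \sup_{\text{admissible processes}}\mathbb E\,\mathcal E_{R_n}(\mu_n).$$
We fix $b\ge0$ and consider any sequence of parameters with
$$m\to\infty,\qquad n/m\to\infty,\qquad (\log k)/m\to c\in[0,\infty).\tag{3}$$

The next lemma says that plausible risks cannot be told apart.

**Lemma 2.** *Assume (3). Let $r_1,\dots,r_L\in\mathcal B(Q;b,c')$, where $c'<c$ or $c'=c=0$. For large $m$ there are an M-bound and, for each $l$, a prior on admissible processes with $R_n=r_l$, with the following property. Outside events of probability $o(1)$, the observations up to step $n$ have the same law under all $L$ priors. If $Q$ is a point mass, then outside these events $\hat P_{n,m}=Q$.*

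These processes satisfy the hypotheses of (1) with $\Delta_n=b$, $\Lambda_n=0$ and $\mathbb P[E_{k,m}^c]=0$. Our main result follows.

**Theorem 2.** *Let $\mathcal H$ be countable, let $\ell$ take values in $[0,1]$, and suppose $\kappa_m\to0$. Under (3),*
$$V(n,k,m,b)\ \longrightarrow\ \psi(b,c),$$
*and the learner of Section 4.1 with $\delta=1/m$ attains this limit for every M-bound.*

*Its deterministic version has excess risk at most $\psi^\circ(b,c)+o(1)$ with probability $1-o(1)$, uniformly over admissible processes. If $\mathcal H$ is finite, this is optimal too. Namely, for each $\alpha<\psi^\circ(b,c)$ there are M-bounds for which every deterministic learner, on some admissible process, has excess risk above $\alpha$ with probability at least $1/|\mathcal H|-o(1)$.*

The lower bound needs only that $n/m\to\infty$. In particular, the process need not be long enough to contain $k$ disjoint groups.

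## 5 Evaluating the modulus

Define
$$\omega(b,c)=\min\Big\{\tfrac12,\ b+\tfrac12\sqrt{1-e^{-2c}}\Big\}.$$
If $\mathrm{KL}(Q\|P)\le c$ and $\mathrm{KL}(Q\|\tilde P)\le c$, Jensen's inequality gives $\int\sqrt{dP\,d\tilde P}\ge e^{-c}$. The total variation distance between $P$ and $\tilde P$ is then at most $\sqrt{1-e^{-2c}}$. Hence
$$\operatorname{diam}\mathcal B(Q;b,c)\le2\omega(b,c).\tag{4}$$
For the uniform $Q$ on two points, the constraint $\mathrm{KL}(Q\|P)\le c$ reads $|p-\frac12|\le\frac12\sqrt{1-e^{-2c}}$, where $p$ is the mass that $P$ gives to one of them. We use this to show that (4) is attained.

**Estimating the risk.** Estimate $R_n(h)$ by the midpoint of the values $r(h)$, $r\in\mathcal B_{n,m}$. On the event of Theorem 1, the uniform error is at most
$$\omega\big(b_{n,m}+\varepsilon(J_n,m),\,c(J_n,m)\big).$$
On the exponential scale, this replaces the tail $ke^{-m\alpha^2/2}$ in (1) by $k(1-4\alpha^2)^{m/2}$.

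Suppose some hypothesis has loss $0$ at one point and loss $1$ at another. Apply Lemma 2 to the uniform $Q$ on these points and the two extreme risk functions. Under (3), every estimator then errs by at least $\omega(b,c)-o(1)$ with probability at least $\frac12-o(1)$ on some admissible process. So the estimator is optimal.

**Predicting the next symbol.** Let $\mathcal Z=\mathcal H=\{0,1\}$ with the 0-1 loss, and let $p$ be the probability of the symbol $1$. Discrepancies equal $|p-p'|$. The plausible values of $2p-1$ form an interval of length at most $4\omega$.

If this interval does not contain $0$, some hypothesis has no excess risk. If it is $[-x,y]$ with $x,y>0$, the best hypothesis has worst excess risk $\min(x,y)$, and the best mixture has $xy/(x+y)$. The uniform $Q$ gives $x=y=2\omega$. Therefore
$$\psi^\circ=2\omega,\qquad\psi=\omega .$$
For small $b$ and $c$ the minimax risk is about $b+\sqrt{c/2}$, where (1) gives $2b+4\sqrt{c/2}$.

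**Squared loss.** Let $\mathcal Z=\{0,1\}$, $\mathcal H=[0,1]\cap\mathbb Q$ and $\ell(h,z)=(h-z)^2$. Discrepancies again equal $|p-p'|$, and the excess risk is $(h-p)^2$. The midpoint of the plausible interval is optimal, so
$$\psi=\psi^\circ=\omega^2 .$$
Since $\mathcal Z$ has two points, $\kappa_m=O(m^{-1/2})$. Corollary 1 thus gives the finite-sample bound
$$O\Big(b_{n,m}^2+\frac{\log(2J_nm/\delta)}m\Big),$$
whereas (1) gives only a bound of the order of its square root.

**A safe hypothesis.** Let $\mathcal Z=\{0,1\}$, $\ell(h_0,z)=a>0$ and $\ell(h_1,z)=z$. Choosing $h_0$ shows that $\psi^\circ\le a$.

Take $b=0$, $c>0$ and $a<p<1-e^{-c}$. Apply Lemma 2 with the point mass at $0$ as $Q$ and the risk function of the Bernoulli($p$) law. With probability tending to one, the pooled sample consists of zeros. Its empirical risk minimizer is then $h_1$, with excess risk $p-a$. As $a\to0$, this exceeds the optimal guarantee by an arbitrarily large factor.

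## 6 Controlling the exceptional set

We now determine which exceptional sets are compatible with learnability. Given an M-bound and integers $k_n\ge1$ and $1\le m_n\le n$, let $\mathcal C$ be the class of all processes for which the bound is valid and
$$\mathbb P[J_n>k_n]\to0,\qquad b_{n,m_n}\to0\ \text{ in probability}.$$
By (2), it contains all processes for which the bound is valid, $\Delta_n+\Lambda_n\to0$ and $\mathbb P[E^c_{k_n,m_n}]\to0$.

**Theorem 3.** *Let $m_n\to\infty$, under the assumptions on $\mathcal H$ and $\ell$ of Theorem 2.*

1. *If $\log k_n=o(m_n)$, then for every M-bound both versions of our learner, with any fixed $\delta$, learn $\mathcal C$.*
2. *Suppose that $m_n=o(n)$ and that the Bayes risk $P\mapsto\inf_hR_P(h)$ is not affine. If $\log k_n\ne o(m_n)$, then there is an M-bound for which $\mathcal C$ is not learnable, even by randomized learners.*

Corollary 1 of [Zimin and Lampert, 2017] requires $m_n/\log n\to\infty$, which part 1 removes. That corollary is printed without a condition on $k_n$, although (1) vanishes for all $\alpha$ only if $\log k_n=o(m_n)$. Part 2 shows that no other algorithm avoids this condition.

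## 7 Conclusion

For bounded losses and countable classes of finite sequential fat-shattering dimension, we determined the limiting minimax risk of conditional risk minimization with M-bounds. Choosing the pooled observations after seeing them costs relative entropy $(\log k)/m$, and the loss class converts this cost into excess risk through the modulus $\psi$.

The optimality is asymptotic and concerns the worst M-bound, so particular classes of processes may be easier. We do not claim that the remainder $\varepsilon$ has the best order, or that the learner is efficient for general $\mathcal H$.

## Supplementary material

Events asserting the existence of a distribution are analytic, hence universally measurable, and we work with completed probabilities. Finitely supported mixtures with rational weights form a countable set that is dense in total variation. Infima over $\mu$ may be restricted to this set, and the learner outputs its first suitable element.

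### A Proof of Lemma 1

Let $r=R_{P'}$ and $P$ witness $r\in\mathcal B(Q;b+b',c+c')$. Put $\lambda=c'/(c+c')$, or $\lambda=0$ if $c'=0$, and let $P^\circ=(1-\lambda)P+\lambda Q$. Convexity and Pinsker's inequality give
$$\mathrm{KL}(Q\|P^\circ)\le c,\qquad\|R_{P^\circ}-R_P\|\le\lambda\sqrt{(c+c')/2}\le\sqrt{c'/2}.\tag{5}$$
Thus $\|r-R_{P^\circ}\|\le b+\eta$, where $\eta=b'+\sqrt{c'/2}$. Some mixture of $P'$ and $P^\circ$ therefore has a risk function within $b$ of $R_{P^\circ}$ and within $\eta$ of $r$.

The remaining claims follow because $\mathcal E_r(\mu)$ is 2-Lipschitz in $r$ and $\psi^\circ(0,0)=0$. ∎

### B Proof of Theorem 1

A *selection rule* is a random set $T\subset\mathbb N$ with $|T|\le m$ and $\{t\in T\}\in\mathcal F_{t-1}$ for all $t$.

**Lemma 3.** *Let $T$ be a selection rule. Let $a_t:\mathcal Z\to[0,1]$ be measurable functions determined by $\mathcal F_{t-1}$, and set $\xi_t=a_t(\mathbf z_t)u(\mathbf z_t)$. Under any law of the process and for every $n$,*
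$$\mathbb E\Big\|\sum_{t\in T,\,t\le n}\big(\xi_t-\mathbb E[\xi_t\mid\mathcal F_{t-1}]\big)\Big\|\le2m\mathfrak R_m .$$

*Proof.* By monotone convergence we may assume that $\mathcal H$ is finite. On $\mathbb R^{\mathcal H}$, define $\Phi_0(x)=\|x\|$ and
$$\Phi_i(x)=\sup_z\tfrac12\big[\Phi_{i-1}(x+u(z))+\Phi_{i-1}(x-u(z))\big].$$
These functions are finite and convex, and $\Phi_i\ge\Phi_{i-1}$. Unrolling the recursion with near-maximizers gives $\Phi_m(0)\le m\mathfrak R_m$.

Let $\xi=a(\mathbf z)u(\mathbf z)$ with $0\le a\le1$. Let $\xi'$ be an independent copy and $\sigma$ an independent uniform sign. Then
$$\mathbb E\,\Phi_{i-1}\Big(x+\frac{\xi-\mathbb E\xi}2\Big)\le\mathbb E\,\Phi_{i-1}\Big(x+\sigma\frac{\xi-\xi'}2\Big)\le\mathbb E\,\Phi_{i-1}(x+\sigma\xi)\le\Phi_i(x).$$
The first step uses Jensen's inequality and symmetry, and the second uses convexity. The third holds because $a\mapsto\mathbb E_\sigma\Phi_{i-1}(x+\sigma au)$ is even and convex.

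Let $S_n$ be the sum in the statement and $N_n$ its number of terms. Applied conditionally, the display shows that $\Phi_{m-N_n}(S_n/2)$ is a supermartingale. Hence $\mathbb E\|S_n\|/2\le\Phi_m(0)$. ∎

The next lemma is the core of the upper bound. We condition on its failure and then undo the conditioning by truncated importance weights. This produces the distribution that was assumed not to exist.

**Lemma 4.** *Let $T$ be a selection rule and $c>0$. When $|T|=m$, put*
$$\hat P=\frac1m\sum_{t\in T}\delta_{\mathbf z_t},\qquad\bar P=\frac1m\sum_{t\in T}P_{t-1}.$$
*With probability at least $1-e^{-mc}$, either $|T|<m$ or some distribution $P$ satisfies*
$$\mathrm{KL}(\hat P\|P)\le c,\qquad\|R_P-R_{\bar P}\|\le3(\kappa_mc)^{1/3}+16\kappa_m .$$

*Proof.* Suppose not. Then there are $n$ and an event $A\in\mathcal F_n$ with $\mathbb P[A]>e^{-mc}$, on which $T$ consists of $m$ steps up to $n$ and no such $P$ exists.

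Let $\mathbb Q=\mathbb P[\,\cdot\mid A]$, and let $Q_{t-1}$ be the law of $\mathbf z_t$ given $\mathcal F_{t-1}$ under $\mathbb Q$. By the chain rule, and because discarding side information cannot increase relative entropy,
$$\sum_{t=1}^n\mathbb E_{\mathbb Q}\,\mathrm{KL}(Q_{t-1}\|P_{t-1})\le\log\frac1{\mathbb P[A]}\le mc.\tag{6}$$

Fix $s\in(0,\frac14]$. Put $\rho_t=dQ_{t-1}/dP_{t-1}$ and $\tilde\rho_t=\max(\rho_t,s)$. Define the nonnegative measure
$$\nu=\frac1m\sum_{t\in T}\Big[\frac{\delta_{\mathbf z_t}}{\tilde\rho_t(\mathbf z_t)}+\Big(1-\frac{\rho_t}{\tilde\rho_t}\Big)P_{t-1}\Big].$$
Write $|\nu|$ for its mass and let $P=\nu/|\nu|$. Observe that
$$\nu-\bar P=\frac1m\sum_{t\in T}\Big[\frac{\delta_{\mathbf z_t}}{\tilde\rho_t(\mathbf z_t)}-\frac1{\tilde\rho_t}\,Q_{t-1}\Big]\tag{7}$$
is a sum of $\mathbb Q$-martingale differences. In particular, $\mathbb E_{\mathbb Q}|\nu|=1$.

*The risk function of $P$.* Let $Y=\|R_P-R_{\bar P}\|$. From $P-\bar P=(\nu-\bar P)+(1-|\nu|)P$ we get
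$$2Y\le\Big\|\int u\,d(\nu-\bar P)\Big\|+\big|\,|\nu|-1\big|.$$
By (7) and Lemma 3 with $a_t=s/\tilde\rho_t$, the first term has $\mathbb Q$-expectation at most $2\mathfrak R_m/s$. The variables $1/\tilde\rho_t(\mathbf z_t)$ lie in $[0,1/s]$. By orthogonality of martingale differences, the second term therefore has expectation at most $1/(2s\sqrt m)$. Thus
$$\mathbb E_{\mathbb Q}Y\le\kappa_m/s.\tag{8}$$

*The relative entropy.* Let $X=\mathrm{KL}(\hat P\|P)$. If a point $y$ occurs $n_y\ge1$ times in the sample, the inequality of arithmetic and geometric means gives
$$\nu(\{y\})\ge\frac{n_y}m\prod_{t\in T:\ \mathbf z_t=y}\tilde\rho_t(y)^{-1/n_y}.$$
Summing over $y$ and using $\log|\nu|\le|\nu|-1$, we obtain
$$X\le\frac1m\sum_{t\in T}\log\tilde\rho_t(\mathbf z_t)+|\nu|-1.\tag{9}$$

Truncation costs little. The function $\phi(x)=x\log x-x+1$ is nonnegative, and it is at least $\phi(\frac14)>1/e$ on $[0,s]$. Also $x\log(s/x)\le s/e$. Therefore
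$$\int\rho_t\log\frac{\tilde\rho_t}{\rho_t}\,dP_{t-1}\le\frac se\,P_{t-1}(\rho_t<s)\le s\int\phi(\rho_t)\,dP_{t-1}=s\,\mathrm{KL}(Q_{t-1}\|P_{t-1}).$$
It follows that $\int\log\tilde\rho_t\,dQ_{t-1}\le(1+s)\,\mathrm{KL}(Q_{t-1}\|P_{t-1})$. Since $\{t\in T\}\in\mathcal F_{t-1}$, inequalities (6) and (9) yield
$$\mathbb E_{\mathbb Q}X\le(1+s)c.\tag{10}$$

*Conclusion.* Let $c_s=(1+s)c/(1-s)$. By (8) and (10),
$$\mathbb E_{\mathbb Q}\Big[\frac X{c_s}+\frac{s^2Y}{\kappa_m}\Big]\le(1-s)+s=1 .$$
Both terms are nonnegative. So at some outcome in $A$ we have $X\le c_s$ and $Y\le\kappa_m/s^2$.

As in (5), mix $P$ with $\hat P$, giving $\hat P$ the weight $1-c/c_s=2s/(1+s)$. The relative entropy drops to at most $c$, and the risk function moves by at most
$$\frac{2s}{1+s}\sqrt{\frac{c_s}2}=s\sqrt{\frac{2c}{1-s^2}}\le2s\sqrt c .$$
Choose $s=\min\{\frac14,(\kappa_m/\sqrt c)^{1/3}\}$. Then
$$2s\sqrt c+\frac{\kappa_m}{s^2}\le3(\kappa_mc)^{1/3}+16\kappa_m ,$$
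which contradicts the definition of $A$. ∎

*Proof of Theorem 1.* Fix $j$ and $m$, and call $\lceil mM_{t-1,j}\rceil$ the *level* of step $t$. For $a\in\{0,\dots,m\}$ and $i\in\{1,\dots,m\}$, consider the following selection rule. It accepts every step of level below $a$ and the first $i$ steps of level $a$, and it stops after $m$ acceptances.

Apply Lemma 4 with $c=c(j,m)$ to each of these $m(m+1)$ rules. Since $\sum_j1/(j(1+\log j)^2)\le2$, the total failure probability over all $j$ and all $m\ge m_0$ is at most
$$\sum_{m\ge m_0}\frac{\delta}{m(m+1)}=\frac\delta{m_0}.$$

At any step $n$, the set $T$ of pooled steps is the complete output of one of these rules. Indeed, take $j=J_n$, let $a$ be the largest level in $T$, and let $i$ be its multiplicity in $T$. Outside the failure event there is thus a $P$ with $\mathrm{KL}(\hat P_{n,m}\|P)\le c(J_n,m)$ and $\|R_P-R_{\bar P}\|\le\varepsilon(J_n,m)-\kappa_m$.

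The set $T$ minimizes the sum of levels, and rounding raises each $M_{t-1,J_n}$ by less than $1/m$. Validity of the M-bound therefore gives
$$\|R_{\bar P}-R_n\|\le\Delta_n+\frac1m\sum_{t\in T}M_{t-1,J_n}\le b_{n,m}+\frac1m .$$
Since $1/m\le\kappa_m$ and $R_n=R_{P_n}$, the theorem follows. ∎

### C Proof of Lemma 2

**Lemma 5.** *Let $Q,D_1,\dots,D_L$ be distributions with $\max_l\mathrm{KL}(Q\|D_l)<c$. There is a constant $C$ such that, for all large $m$, there exist $N\le Cm$ and a family $\mathcal G$ of at most $e^{cm}$ subsets of $\{1,\dots,N\}$, each of size at least $m$, with the following property. For each scenario $l\in\{1,\dots,L\}$ one can draw labels $\theta\in\{1,\dots,L\}^N$, observations $y\in\mathcal Z^N$ and a set $G\in\mathcal G$ so that:*

1. *given $\theta$, the $y_t$ are independent with laws $D_{\theta_t}$;*
2. *$\theta_t=l$ for all $t\in G$;*
3. *for an event $S$ of probability at least $1-C/m$, the measure $\mathbb P[S,\ (y,G)\in\cdot\,]$ does not depend on $l$.*

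*If $Q$ is a point mass, then on $S$ all $y_t$ with $t\in G$ equal that point.*

*Proof.* Choose $c_0$ with $\max_l\mathrm{KL}(Q\|D_l)<c_0<c$. For a block length $q$, let
$$B=\Big\{y\in\mathcal Z^q:\ \sum_{t=1}^q\log\frac{dQ}{dD_l}(y_t)\le qc_0\ \text{ for all }l\Big\}.$$
By the law of large numbers we can fix $q$ so large that $Q^{\otimes q}(B)\ge\frac12$ and
$$c_0+\frac{\log(6eL)}q<c.\tag{11}$$
Let $\nu$ be $e^{-qc_0}$ times the restriction of $Q^{\otimes q}$ to $B$. Then $\nu\le D_l^{\otimes q}$ for every $l$. Put
$$p=\frac{|\nu|}L\ge\frac{e^{-qc_0}}{2L},\qquad v=\Big\lceil\frac mq\Big\rceil,\qquad W=\Big\lceil\frac{2v}p\Big\rceil .$$

Draw $W$ independent blocks. Each receives a uniform label $l'$, shared by its $q$ positions, and observations from $D_{l'}^{\otimes q}$. In scenario $l$, a block with label $l$ and observations $y$ is *flagged* with probability $(d\nu/dD_l^{\otimes q})(y)$. Blocks with other labels are never flagged.

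The observations of a block have law $L^{-1}\sum_{l'}D_{l'}^{\otimes q}$, and their joint law with the event of being flagged is $\nu/L$. Neither depends on the scenario. Hence the law of all observations and flags does not depend on $l$.

Append $L$ reference stretches of length $m$, with the fixed labels $1,\dots,L$ and independent observations. Thus $N=qW+Lm=O(m)$. Let $S$ be the event that at least $v$ blocks are flagged. The number of flags is binomial with mean at least $2v$, so Chebyshev's inequality gives $\mathbb P[S^c]\le2/v$.

On $S$, let $G$ consist of the first $v$ flagged blocks. Otherwise, let $G$ be the reference stretch with label $l$. Properties 1–3 hold, and the last claim follows from $\nu\ll Q^{\otimes q}$. The number of possible sets $G$ is at most
$$\binom Wv+L\le\Big(\frac{3e}p\Big)^v+L\le e^{v(qc_0+\log(6eL))}+L .$$
By (11), this is at most $e^{cm}$ for large $m$. ∎

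*Proof of Lemma 2.* Write $r_l=R_{D_l'}$, and choose $D_l$ with $\mathrm{KL}(Q\|D_l)\le c'$ and $\|R_{D_l}-r_l\|\le b$.

If $c'<c$, apply Lemma 5 with a radius strictly between $c'$ and $c$. By (3), eventually $N\le n$ and $|\mathcal G|\le k$. If $c'=c=0$, all $D_l$ equal $Q$. The same three properties then hold with $N=m$, $\theta\equiv l$ and the single set $G=\{1,\dots,m\}$.

Enumerate $\mathcal G=\{G_1,G_2,\dots\}$, with $G_j=\emptyset$ for unused indices. Set $M_{t-1,j}=\mathbb I[t\notin G_j]$ and $\Delta_n=b$, and let $J_n$ be the side information at step $n$. At all other steps take $\Delta=1$ and $J=1$. This M-bound does not depend on $l$ or $\theta$.

For fixed $(l,\theta)$, define a process whose observations $\mathbf z_t$ are independent. Their laws are $D_{\theta_t}$ for $t\le N$, then $Q$ for $N<t\le n$, and $D_l'$ for $t>n$. The only nonconstant side information is the index of $G$ at step $n$. It is drawn from its conditional law given $\theta$ and $y=(\mathbf z_1,\dots,\mathbf z_N)$ in scenario $l$, independently of later observations.

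Then $R_n=r_l$, and $R_{t-1}=R_{D_l}$ for $t\in G$. So the M-bound is valid, $J_n\le k$ and $b_{n,m}=b$. Take the law of $\theta$ as the prior. Property 3 gives the claim. ∎

### D Proof of Theorem 2

For a finitely supported distribution $\pi$ on risk functions, write $\mathcal E_\pi=\sum_r\pi(r)\,\mathcal E_r$.

**Lemma 6.** *Suppose $\mathfrak R_m\to0$. For every nonempty set $\mathcal B$ of risk functions,*
$$\inf_\mu\sup_{r\in\mathcal B}\mathcal E_r(\mu)=\sup_\pi\inf_h\mathcal E_\pi(h),$$
*where $\pi$ ranges over finitely supported distributions on $\mathcal B$.*

*Proof.* The left side is at least the right side. Suppose that numbers $\alpha<\alpha'$ lie strictly between them. Separation of convex sets in finite dimensions gives two facts.

- For each finite $\mathcal H'\subset\mathcal H$, some $\pi$ has $\mathcal E_\pi(h)>\alpha'$ for all $h\in\mathcal H'$. Otherwise a mixture on $\mathcal H'$ would have excess risk at most $\alpha'$ throughout $\mathcal B$.
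- For any $\pi_1,\dots,\pi_j$, some finitely supported $\mu$ has $\mathcal E_{\pi_i}(\mu)<\alpha$ for all $i\le j$. Otherwise a mixture $\pi$ of them would have $\inf_h\mathcal E_\pi(h)\ge\alpha$.

Using these facts alternately, construct $\mu_1,\pi_1,\mu_2,\pi_2,\dots$ with
$$\mathcal E_{\pi_j}(\mu_i)>\alpha'\ \text{ for }i\le j,\qquad\mathcal E_{\pi_j}(\mu_i)<\alpha\ \text{ for }i>j.$$
Each $\mathcal E_{\pi_j}$ is a risk function $R_{D_j}$ minus a constant.

Consider binary search for $i\in\{1,\dots,2^m\}$ by questions "$i\le j_t$?", with $\sigma_t=1$ meaning yes. The index $j_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. Every sign sequence leads to an $i$ for which
$$\sigma_t\Big(\mathcal E_{\pi_{j_t}}(\mu_i)-\frac{\alpha+\alpha'}2\Big)\ge\frac{\alpha'-\alpha}2\qquad\text{for all }t\le m.$$
Sum over $t$ and average over the signs. Constants determined by earlier signs contribute zero, so
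$$\mathbb E\Big\|\sum_{t=1}^m\sigma_t\,(2R_{D_{j_t}}-1)\Big\|\ge m(\alpha'-\alpha).$$
Now replace the distribution at each node of the search tree by an independent draw from it. Jensen's inequality bounds the left side by $m\mathfrak R_m$. This contradicts $\mathfrak R_m\to0$. ∎

*Proof of Theorem 2.* With $\delta=1/m$, condition (3) gives $c(k,m)\to c$ and $\varepsilon(k,m)\to0$. Excess risks are at most one. Both upper bounds therefore follow from Corollary 1 and Lemma 1.

For the lower bound, take $c'<c$, or $c'=0$ if $c=0$, and let $\eta>0$. By Lemma 6 there are $Q$ and a distribution $\pi$ on finitely many $r_1,\dots,r_L\in\mathcal B(Q;b,c')$ such that
$$\inf_h\mathcal E_\pi(h)\ge\psi(b,c')-\eta .$$
Draw $r_l$ from $\pi$, and then draw a process from the $l$-th prior of Lemma 2. Outside an event of probability $o(1)$, the observations, and hence the learner's output, are independent of $l$. The average expected excess risk is thus at least $(1-o(1))\inf_h\mathcal E_\pi(h)$. It follows that $\liminf V\ge\psi(b,c')-\eta$. Let $\eta\to0$ and $c'\to c$, using Lemma 1.

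For finite $\mathcal H$ and $\alpha<\psi^\circ(b,c)$, choose $c'$ as above with $\alpha<\psi^\circ(b,c')$. There are $Q$ and, for each $h$, a risk function $r_h\in\mathcal B(Q;b,c')$ with $\mathcal E_{r_h}(h)>\alpha$. Apply Lemma 2 to these and draw the scenario $h$ uniformly. The learner's output equals the scenario with probability at least $1/|\mathcal H|-o(1)$, and then its excess risk exceeds $\alpha$. ∎

### E Proof of Theorem 3

*Part 1.* Let $U_n=\mathrm{val}_{n,\hat m}+1/\hat m$. On $\{J_n\le k_n\}$, Lemma 1 gives
$$U_n\le2b_{n,m_n}+2\varepsilon(k_n,m_n)+\sqrt{2c(k_n,m_n)}+1/m_n .$$
Hence $U_n\to0$ in probability. If $U_n\le\eta$, then $\hat m\ge\lceil1/\eta\rceil$. Theorem 1 with $m_0=\lceil1/\eta\rceil$ therefore yields
$$\mathbb P[\mathcal E_{R_n}(\mu_n)>\eta]\le\mathbb P[U_n>\eta]+\delta\eta .$$
Since $\eta>0$ is arbitrary, the excess risk tends to zero in probability.

*Part 2.* Choose $c>0$ such that $k_n\ge e^{2cm_n}$ for infinitely many $n$.

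We first find two nearby distributions that call for different hypotheses. Along some segment of distributions, parametrized by $[0,1]$, the Bayes risk is a continuous concave function $\varphi$ that is not affine. So there is $\tau\in(0,1)$ such that $\varphi$ is not affine on any neighbourhood of $\tau$. Let $Q$, $D_1$ and $D_2$ be the distributions at $\tau$, $\tau-\eta$ and $\tau+\eta$. The densities $dQ/dD_l$ are at most $1+O(\eta)$, so $\mathrm{KL}(Q\|D_l)<c$ for small $\eta$. Moreover,
$$\gamma:=\inf_h\big[\mathcal E_{R_{D_1}}(h)+\mathcal E_{R_{D_2}}(h)\big]=2\varphi(\tau)-\varphi(\tau-\eta)-\varphi(\tau+\eta)>0 .$$

Take times $n_1<n_2<\dots$ with $k_{n_i}\ge e^{2cm_{n_i}}$. Let $N_i$ and $\mathcal G_i$ come from Lemma 5 with $m=m_{n_i}$. Since $m_n\to\infty$ and $m_n=o(n)$, the times can be chosen so sparse that
$$n_{i+1}>2n_i+2,\qquad\sum_{i'\le i}(N_{i'}+1)\le\frac{n_i}{4i},\qquad2+\sum_{i'\le i}|\mathcal G_{i'}|\le k_{n_i}.\tag{12}$$

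For fixed scenarios $l_i\in\{1,2\}$ and label vectors $\theta^i$, define a process as follows.

- Choose $N_i$ *slots* uniformly at random among the steps in $(n_i/2,n_i]$. The side information announces each slot one step in advance.
- Fill these slots, in order, with independent observations having the laws prescribed by $\theta^i$.
- At step $n_i$, the side information reveals a set $G\in\mathcal G_i$, drawn as in Lemma 5 for scenario $l_i$. The observation $\mathbf z_{n_i+1}$ is a fresh draw from $D_{l_i}$.
- All other steps are *fillers*, drawn independently from $D_1$.

Let group $1$ be the set of fillers and group $2$ the empty set. Number the sets of $\mathcal G_1,\mathcal G_2,\dots$, placed in their slots, from $3$ onwards. Put $\Delta_n=0$ and $M_{t-1,j}=\mathbb I[t\notin\text{group }j]$, which is $\mathcal F_{t-1}$-measurable. Set $J_n=1$ before a filler and $J_n=2$ before a slot, and let $J_{n_i}$ be the number of the revealed set. This single M-bound is valid for all the processes just defined.

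By (12), the probability that step $n+1$ is a slot tends to zero, and the fillers make up a fraction $1-o(1)$ of the past. So for large $n$, unless step $n+1$ is a slot, we have $J_n\le k_n$ and $b_{n,m_n}=0$. All these processes therefore belong to $\mathcal C$.

Finally, draw the $l_i$ independently and uniformly, and draw the $\theta^i$ independently as in Lemma 5. By property 3, outside an event of probability $o(1)$ the observations up to step $n_i$ are independent of $l_i$. Every learner thus has average expected excess risk at least $\gamma/2-o(1)$ at step $n_i$. If it learned $\mathcal C$, this average would tend to zero by dominated convergence. Hence $\mathcal C$ is not learnable. ∎
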